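# Learning Latent Energy-Based Models via Persistent Interacting Particles: Sharp Error Bounds and an Exact Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyse a single-loop particle method for fitting latent variable models whose prior has an unknown normalising constant. The guarantee of Marks, Wang and Akyildiz for this problem requires joint strong log-concavity, assumes a bound on the bias of an inner sampler, and retains that bias in the final error. We show that the bias term disappears if the prior particles take one Langevin step per iteration and are never restarted. Under Lipschitz gradients and log-Sobolev inequalities, the root-mean-square parameter error is $\mathcal O(\gamma\sqrt{d_x}+\sqrt{d_\theta/(MN)})$ after an exponentially decaying transient, provided that $hL<\gamma\rho$. Here $h$ and $\gamma$ are the parameter and prior step sizes, $L$ is the smoothness constant, $\rho$ is the log-Sobolev constant of the prior, and $MN$ is the number of particles. We prove that the constant in this condition cannot be increased, even for strongly log-concave models, and that the orders in $\gamma$, $d_x$ and $MN$ are attained.

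## 1 INTRODUCTION

A latent energy-based model (LEBM) draws a latent variable from a density $p_\alpha\propto e^{-U_\alpha}$ and passes it through a noisy decoder (Pang et al., 2020). The gradient of its log-likelihood is the difference between a posterior expectation and a prior expectation. In general, neither has a closed form.

Marks et al. (2025) treat the posterior expectation with interacting particles. Their algorithm, EBIPLA, keeps $N$ Langevin particles for each of $M$ observations and moves them together with the parameter, using step size $h$. The prior expectation still requires an inner loop. At every iteration, fresh chains of the unadjusted Langevin algorithm (ULA) are run for $J$ steps of size $\gamma$. Suppose that the negative joint log-density is $\mu$-strongly convex and $L$-smooth, and that the inner estimator has bounded variance and bias at most $\delta$. Their Theorem 2 then gives

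$$
\mathbb E\big[|\theta_k-\theta_\star|^2\big]^{1/2}\le(1-\mu h)^k\tilde C_0+\tilde C_1h^{1/2}+\sqrt{\frac{d_\theta}{\mu MN}}+\frac{\delta}{\mu},\tag{1}
$$

where $\tilde C_1$ is of order $\sqrt{d_x}$. The last term does not decrease with the number of iterations or particles.

A natural remedy is to carry the prior chains over between iterations, as in persistent contrastive divergence (Younes, 1989; Tieleman, 2008). The resulting system no longer discretises a reversible diffusion, so the argument behind (1) does not apply. In fact, it can fail to converge under the convexity and smoothness assumptions of (1). We determine which step-size ratios guarantee convergence and what accuracy is then reached.

**Contributions.**

- In Section 4.2 we prove an error bound for the persistent scheme with $J=1$. It has no residual bias term, is of first order in the step size, and needs neither convexity nor third derivatives. A log-Sobolev inequality for the prior replaces the assumption on the inner estimator. Accuracy $\varepsilon$ takes $\widetilde{\mathcal O}(\sqrt{d_x}/\varepsilon)$ single steps, whereas (1) calls for $\widetilde{\mathcal O}(d_x/\varepsilon^2)$ complete inner loops.
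- In Section 4.3 we give a stationarity guarantee for multimodal marginal likelihoods under the same step-size condition.
- In Section 4.4 we show that the threshold $hL=\gamma\rho$ is exact, and we prove matching lower bounds on the error.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|X\|=\mathbb E[|X|^2]^{1/2}$, $\mathcal L(X)$ for the law of $X$, and $W_2$ for the quadratic Wasserstein distance. Relative entropy is $\mathrm{KL}(\nu|\varpi)$, and relative Fisher information is $I(\nu|\varpi)=\mathbb E_\nu|\nabla\log(\mathrm d\nu/\mathrm d\varpi)|^2$. A law $\varpi$ satisfies $\mathrm{LSI}(\rho)$ if $2\rho\,\mathrm{KL}(\nu|\varpi)\le I(\nu|\varpi)$ for every $\nu$. The symbol $\widetilde{\mathcal O}$ hides logarithms.

## 2 BACKGROUND

Let $\theta=(\alpha,\beta)\in\mathbb R^{d_\alpha+d_\beta}=\mathbb R^{d_\theta}$ and $x\in\mathbb R^{d_x}$. The model is

$$
p_\theta(x,y)=p_\alpha(x)\,\mathcal N(y;g_\beta(x),\sigma^2\mathrm{Id}),\qquad p_\alpha(x)=e^{-U_\alpha(x)}/Z(\alpha).
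$$

Set $\phi_y(\theta,x)=-\log p_\theta(x,y)$ and $\psi(\theta,x)=-\log p_\alpha(x)$. Both functions contain the unknown term $\log Z(\alpha)$.

### 2.1 Maximum marginal likelihood estimation

Given observations $y_1,\dots,y_M$, we seek a maximiser $\theta_\star$ of

$$
\ell_M(\theta)=\frac1M\sum_{m=1}^M\log\int e^{-\phi_{y_m}(\theta,x)}\,\mathrm dx .
$$

### 2.2 Optimisation via interacting Langevin dynamics

Put $n=MN$, and let the list $\phi_1,\dots,\phi_n$ contain each $\phi_{y_m}$ exactly $N$ times. In the variables $\vartheta=\sqrt n\,\theta$ and $z=(\vartheta,x^1,\dots,x^n)$, define

$$
\Phi(z)=\sum_{i=1}^n\phi_i(\theta,x^i),\qquad \pi\propto e^{-\Phi}.
$$

Under $\pi$, the parameter $\theta$ has density proportional to $e^{n\ell_M}$, which concentrates on the maximisers as $n$ grows. Applying ULA to $\pi$ gives the method of Akyildiz et al. (2025), which is the exact-gradient scheme of Marks et al. (2025). For an LEBM it cannot be run, because $\nabla\Phi$ involves $\nabla\log Z$.

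## 3 THE ALGORITHM

We keep $n$ posterior particles $X^i_k$ and $n$ prior particles $\hat X^i_k$. With independent standard Gaussian vectors $W_k,W_k^i,\hat W_k^i$, one iteration is

$$
\theta_{k+1}=\theta_k-\frac hn\sum_{i=1}^n\Big[\nabla_\theta\phi_i(\theta_k,X_k^i)-\nabla_\theta\psi(\theta_k,\hat X_k^i)\Big]+\sqrt{\frac{2h}{n}}\,W_k,\tag{2}
$$

$$
X_{k+1}^i=X_k^i-h\nabla_x\phi_i(\theta_k,X_k^i)+\sqrt{2h}\,W_k^i,\tag{3}
$$

$$
\hat X_{k+1}^i=\hat X_k^i-\gamma\nabla_x\psi(\theta_k,\hat X_k^i)+\sqrt{2\gamma}\,\hat W_k^i.\tag{4}
$$

The term $\nabla\log Z$ cancels in (2), so the scheme is implementable. It is EBIPLA with $J=1$, no restarts, and one prior chain per posterior particle instead of one per observation.

For the analysis, put $v=(z,\hat x^1,\dots,\hat x^n)\in\mathbb R^d$, where $d=d_\theta+2nd_x$. Define

$$
\Psi(v)=\sum_{i=1}^n\psi(\theta,\hat x^i),\qquad S=\nabla_z\Psi,\qquad b=(-\nabla\Phi+S,\;-\nabla_{\hat x}\Psi).
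$$

Let $r=h/\gamma$, and let the diagonal matrix $\Gamma$ equal $r$ on the $z$-coordinates and $1$ on the $\hat x$-coordinates. The $k$-th iterate is then $V_{k\gamma}$, where

$$
\mathrm dV_t=\Gamma\,b(V_{\gamma\lfloor t/\gamma\rfloor})\,\mathrm dt+\sqrt{2\Gamma}\,\mathrm dB_t\tag{5}
$$

and $B$ is a Brownian motion independent of $V_0$. Our reference law is $\Pi(v)=\pi(z)e^{-\Psi(v)}$. It is not invariant in general, even in continuous time, since

$$
b=\nabla\log\Pi+(2S,0).\tag{6}
$$

## 4 NONASYMPTOTIC ANALYSIS

Throughout, $\mathcal L(V_0)$ and $\Pi$ are probability measures with finite second moments. For $\Pi$ this is automatic under B1–B3 below. We measure the initial error per particle by $\mathsf w_0=n^{-1/2}W_2(\mathcal L(V_0),\Pi)$.

### 4.1 Assumptions

**B1** (Smoothness). *The functions $\phi_{y_1},\dots,\phi_{y_M}$ and $\psi$ have $L$-Lipschitz gradients in $(\theta,x)$.*

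**B2** (Prior). *Every $p_\alpha$ satisfies $\mathrm{LSI}(\rho)$.*

**B3** (Target). *The law $\pi$ satisfies $\mathrm{LSI}(\mu)$.*

The map $z\mapsto((\theta,x^i))_{i\le n}$ is a linear isometry. Hence B1 makes $\nabla\Phi$ and $\nabla\Psi$ both $L$-Lipschitz, and $b$ is $2L$-Lipschitz. The Cramér–Rao and Poincaré inequalities give $\mu,\rho\le L$.

**Proposition 1.**

*(a) Suppose that $\phi_y$ is $\mu$-strongly convex and $L$-smooth for every $y$, as in A1–A2 of Marks et al. (2025). Then B1 and B3 hold with the same constants, and $\ell_M$ is $\mu$-strongly concave.*

*(b) Suppose that B1 holds, that $\ell_M$ is $\mu_0$-strongly concave, and that all posteriors $p_\theta(\cdot|y_m)$ satisfy $\mathrm{LSI}(\rho_1)$. Then B3 holds for every $N$, with $\mu^{-1}=\rho_1^{-1}+\mu_0^{-1}(1+L^2/\rho_1^2)$.*

*Proof.* See Appendix A.4. ∎

### 4.2 Convergence with persistent prior particles

Fix $\bar\omega\in(0,1)$. The letters $c,C$ denote positive constants that depend only on $\bar\omega$. We require

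$$
\omega:=\frac{hL}{\gamma\rho}\le\bar\omega,\qquad \gamma\le c\sqrt{\rho/L^3}.\tag{7}
$$

**Theorem 1.** *Assume B1–B3 and (7). For all $M,N\ge1$ and $k\ge0$, the iterates (2)–(4) satisfy*

$$
\mathbb E\big[|\theta_k-\theta_\star|^2\big]^{1/2}\le C_0\,e^{-c\mu hk}+C_1\gamma+\frac{C_2}{\sqrt{MN}},
$$

*where*

$$
C_0=\frac{CL\,\mathsf w_0}{\sqrt{\mu\rho}},\qquad C_1=\frac{CL^2}{\mu\sqrt\rho}\sqrt{d_x+\frac{d_\theta}{MN}},\qquad C_2=C_\star+\frac{C\sqrt{\omega Ld_\alpha}}{\mu}.
$$

*Here $C_\star=\sqrt{d_\theta/\mu}$ if $\ell_M$ is $\mu$-strongly concave, and $C_\star=2\sqrt{d_\theta\log(eL/\mu)/\mu}$ in general.*

*Proof.* See Appendices B.1 and B.2. ∎

**Remark 1** (Convergence rate). Treat $L,\mu,\rho$ as fixed. Choose $\omega=1/2$, $\gamma\asymp\varepsilon/\sqrt{d_x}$ and $MN\gtrsim d_\theta/\varepsilon^2$, so that $N=1$ suffices for a large dataset. The error is then $\mathcal O(\varepsilon)$ after $\widetilde{\mathcal O}(\sqrt{d_x}/\varepsilon)$ iterations, each using one gradient per particle.

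The bound (1) requires $\widetilde{\mathcal O}(d_x/\varepsilon^2)$ iterations, each with an inner loop accurate enough that $\delta\lesssim\varepsilon$. For a strongly log-concave prior, one could use the sharp ULA bound of Pedrotti and Whalley (2026) in both loops. This would still leave a product of two factors $\sqrt{d_x}/\varepsilon$. ⋄

The proof has two main ingredients. First, in continuous time, (6) and completing the square give

$$
\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\nu_t|\Pi)\le\underbrace{r\,\mathbb E|S|^2}_{\text{feedback}}-\underbrace{2\rho\hat H}_{\text{mixing}},
$$

where $\hat H$ is the conditional relative entropy of the prior particles. Since $p_\alpha$ integrates to one for every $\alpha$, the score $S$ is sub-Gaussian. This bounds $\mathbb E|S|^2$ by slightly more than $2L\hat H$, plus a term independent of $n$ and $d_x$. Mixing therefore dominates when $rL<\rho$.

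Second, we apply this computation to an auxiliary diffusion that is pulled towards the algorithm. The Euler error then enters only through its time integrals, which we show to be of order $\gamma$ from any starting point.

**Remark 2** (Exact gradients). The proofs of Theorems 1 and 2 use no relation between $\phi_i$ and $\psi$. Taking $\psi=L|x|^2/2+\text{const}$ and $\gamma=2h$ turns (2)–(3) into the exact-gradient scheme. Thus Theorem 1 also extends Theorem 1 of Marks et al. (2025) to B3, with $h$ in place of $h^{1/2}$. Under strong convexity, this order already follows from Pedrotti and Whalley (2026). ⋄

### 4.3 Convergence for multimodal likelihoods

The step-size condition (7) does not involve $\mu$. It remains sufficient when B3 is dropped.

**Theorem 2.** *Assume B1, B2 and (7), and suppose that all posteriors $p_\theta(\cdot|y_m)$ also satisfy $\mathrm{LSI}(\rho)$. For every $K\ge1$,*

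$$
\frac1K\sum_{k=0}^{K-1}\mathbb E|\nabla\ell_M(\theta_k)|^2\le\frac{CL^2}{\rho^2}\left[\frac{L^2\mathsf w_0^2}{\rho hK}+\frac{L^4\gamma^2}{\rho}\Big(d_x+\frac{d_\theta}{MN}\Big)+\frac{Ld_\theta}{MN}\right].
$$

*Proof.* See Appendix B.3. ∎

**Remark 3** (Nonlinear models). Suppose that $U_\alpha(x)-|x|^2/2$ and $g_\beta(x)$ are bounded, together with their first and second derivatives in $(\theta,x)$. Then B1 holds, and the prior and posteriors satisfy a uniform LSI by bounded perturbation. Adding a quadratic weight decay to each $\phi_i$ makes $\pi$ a probability measure with Gaussian tails. Theorem 2 then applies to the penalised likelihood, however many modes it has. ⋄

### 4.4 Sharpness

Theorem 1 holds for every $\bar\omega<1$. It fails for every $\bar\omega>1$, even with infinitely many particles and vanishing step sizes.

**Theorem 3.** *Let $\bar\omega>1$. There is a model with $M=d_\theta=d_x=1$ and strongly convex $\phi_y$ that satisfies B1–B3 with constants independent of $N$ and has the following property. For some ratio $r=h/\gamma$ with $rL/\rho\le\bar\omega$, some deterministic $\theta_0$ and some i.i.d. square-integrable initial particles,*

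$$
\limsup_{t\to\infty}\ \lim_{N\to\infty,\ \gamma\to0}\ \big\|\theta_{\lfloor t/\gamma\rfloor}-\theta_\star\big\|>0 .
$$

Below the threshold, both persistent error terms of Theorem 1 occur.

**Theorem 4.** *For every $d_x\ge2$ and $M\ge1$ there is a model with $d_\theta=1$ and strongly convex $\phi_y$ that satisfies B1–B3 with $(L,\rho,\mu)=(3,9/10,1/6)$ and has the following property. For all $N\ge1$, $\gamma\le1/3$ and $\omega\le1$,*

$$
\limsup_{k\to\infty}\|\theta_k-\theta_\star\|\ge c\Big(\gamma\sqrt{d_x}+\frac1{\sqrt{MN}}\Big),
$$

*where $c>0$ is universal.*

*Proofs.* See Appendices B.4 and B.5. ∎

## 5 RELATED WORKS

**Persistent training of EBMs.** Persistence itself is classical (Younes, 1989; Tieleman, 2008), and Tang et al. (2025) use two persistent particle systems for latent-variable EBMs. The closest analysis is that of Valsecchi Oliva et al. (2025), who study the fully observed analogue of (2)–(4). They bound weak errors for smooth test functions under assumed semigroup derivative estimates and numerical stability conditions. Their constants may depend on the number of particles and on the step-size ratio. Zhang and Akyildiz (2026) bound the error of general continuous-time optimiser–sampler systems under joint strong monotonicity. Marion et al. (2025) prove stationarity for single-loop methods at the level of distributions.

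**Interacting particle algorithms.** When the joint density is normalised explicitly, particle methods for marginal likelihood were developed by Kuntz et al. (2023), Akyildiz et al. (2025) and Caprio et al. (2025). Valsecchi Oliva and Akyildiz (2024) reach $\widetilde{\mathcal O}(\sqrt{d_x}/\varepsilon)$ steps with kinetic dynamics, under strong convexity and with exact gradients.

**Time-scale separation.** Lu (2023) proves convergence of two-time-scale mean-field descent–ascent using a weighted sum of two optimality gaps. Our Lyapunov function follows this pattern. Mourrat and Pillaud-Vivien (2026) construct oscillating solutions of the single-time-scale flow, a phenomenon related to Theorem 3.

**Discretisation error.** Pedrotti and Whalley (2026) prove a first-order Wasserstein bias for ULA without third derivatives, by exploiting cancellation between local errors. We take this idea from them. Their proof uses stationarity, reversibility and convexity, none of which is available here. Lemma 2 instead adapts the variance estimate of Kipnis and Varadhan (1986) to a non-stationary process. Our auxiliary diffusion is in the spirit of Arnaudon et al. (2006) and Altschuler and Chewi (2024).

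## 6 CONCLUSION

The inner loop of EBIPLA can be replaced by one persistent Langevin step whenever $hL<\gamma\rho$. This removes the residual bias from the error bound and gives a first-order rate without convexity. The threshold and the orders in $\gamma$, $d_x$ and $MN$ are sharp for this scheme. We do not claim that the powers of $L/\mu$ and $L/\rho$ in the error constants are optimal. The boundary case $hL=\gamma\rho$, mini-batching and adaptive optimisers are not covered.

# SUPPLEMENTARY MATERIAL

## A Preliminary results

### A.1 Standard facts

**(F1)** A $\rho$-strongly log-concave law satisfies $\mathrm{LSI}(\rho)$. The inequality passes to products and marginals with the same constant. Multiplying the density by $e^\chi$ and renormalising gives a law satisfying $\mathrm{LSI}(\rho e^{-\operatorname{osc}\chi})$. If $\varpi$ satisfies $\mathrm{LSI}(\rho)$, its covariance is at most $\rho^{-1}\mathrm{Id}$ and

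$$
W_2^2(\nu,\varpi)\le2\,\mathrm{KL}(\nu|\varpi)/\rho\le I(\nu|\varpi)/\rho^2 .
$$

See Bakry et al. (2014, Chapters 5 and 9).

In the next two facts, $\varpi\propto e^{-F}$ is a law on $\mathbb R^p$ and $\nabla F$ is Lipschitz.

**(F2)** If $\nabla^2F\preceq L\,\mathrm{Id}$ almost everywhere and $\nu$ has a finite second moment, then $\mathbb E_\nu|\nabla F|^2\le I(\nu|\varpi)+2Lp$ (Chewi et al., 2025). This follows from the identity $I(\nu|\varpi)=\mathbb E_\nu[|\nabla\log\nu|^2-2\Delta F+|\nabla F|^2]$.

**(F3)** Let $\mathrm dY_t=\Gamma(g_t-\nabla F(Y_t))\,\mathrm dt+\sqrt{2\Gamma}\,\mathrm dB_t$, where $\Gamma\succ0$, $g$ is progressively measurable, and $\|g_t\|^2$ is locally integrable. Suppose that $Y_0$ has a finite second moment and finite entropy relative to $\varpi$. Then $I(\mathcal L(Y_t)|\varpi)$ is locally integrable, and the relative entropy is locally absolutely continuous. With $f_t=\log(\mathrm d\mathcal L(Y_t)/\mathrm d\varpi)$, for almost every $t$,

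$$
\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\mathcal L(Y_t)|\varpi)=\mathbb E\big\langle\nabla f_t(Y_t),\,\Gamma(g_t-\nabla f_t(Y_t))\big\rangle .
$$

Indeed, a linear change of variables reduces to $\Gamma=\mathrm{Id}$. The laws then solve the Fokker–Planck equation with the square-integrable drift $\mathbb E[g_t|Y_t=\cdot\,]-\nabla F$. Integrability of the Fisher information follows from Bogachev et al. (2015, Theorem 7.4.1). The identity is the Wasserstein chain rule (Ambrosio et al., 2008, Sections 10.1.2 and 10.4).

### A.2 The score of the prior

**Lemma 1.** *Assume B1. Let $v\sim\nu$ and $\hat H=\mathbb E\,\mathrm{KL}(\nu(\cdot|z)\,|\,p_\alpha^{\otimes n})$. For every $s\in(0,1)$,*

$$
\|\mathbb E[S|z]\|^2\le2L\hat H,\qquad \|S\|^2\le\frac{L}{1-s}\Big(2\hat H+d_\alpha\log\frac1s\Big),\qquad\|\nabla\Psi\|^2\le4L\hat H+2Ld .
$$

*Proof.* We use a parametric form of the known sub-Gaussianity of Lipschitz scores (Negrea, 2022). For $w\in\mathbb R^d$, smoothness gives

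$$
e^{\langle w,\nabla\Psi(v)\rangle-\Psi(v)}\le e^{L|w|^2/2}\,e^{-\Psi(v-w)}.
$$

The last factor integrates to one in $\hat x$. Hence $\mathbb E_\Pi[e^{\langle w,\nabla\Psi\rangle}|z]\le e^{L|w|^2/2}$.

Apply the entropy inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu|\varpi)+\log\mathbb E_\varpi e^f$ conditionally on $z$, with $f=\langle w,(S,0)\rangle$. Optimising over $w$ gives the first bound.

Only the $d_\alpha$ coordinates of $S$ that correspond to $\alpha$ can be non-zero. Averaging the exponential bound over $w\sim\mathcal N(0,\frac{1-s}L\mathrm{Id})$ in those coordinates gives

$$
\mathbb E_\Pi\big[e^{(1-s)|S|^2/(2L)}\,\big|\,z\big]\le s^{-d_\alpha/2}.
$$

The entropy inequality now gives the second bound. The third follows in the same way, using all $d$ coordinates and $s=1/2$. ∎

### A.3 The integrated Euler error

For $\gamma\le1/(8L)$, define

$$
T=\gamma\Big\lfloor\frac1{8L\gamma}\Big\rfloor\in\Big[\frac1{16L},\frac1{8L}\Big],\qquad m_t=\|b(V_t)\|+4\sqrt{Ld},\qquad \mathsf e_t=b(V_t)-b(V_{\gamma\lfloor t/\gamma\rfloor}).
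$$

**Lemma 2.** *Let $V$ solve (5), where $b$ is any $2L$-Lipschitz field and $0\prec\Gamma\preceq\mathrm{Id}$. There is a universal $C$ such that, for every integer $j\ge0$ and $t\in[jT,(j+1)T]$,*

$$
\tfrac23m_{jT}\le m_t\le\tfrac43m_{jT},\qquad\Big\|\int_{jT}^t\mathsf e_s\,\mathrm ds\Big\|\le C\gamma\,m_{jT}.
$$

*Proof.* By the Markov property we may take $j=0$. The quantity $\varrho=\sup_{s\le T}\|V_s-V_0\|$ satisfies $\varrho\le T(\|b(V_0)\|+2L\varrho)+\sqrt{2dT}$. Thus $2L\varrho\le m_0/3$, which proves the first claim.

An incomplete final step contributes at most $3\gamma m_0$ to the integral. We may therefore assume that $t$ is a multiple of $\gamma$.

*Step 1: separating drift and noise.* Put $g(x)=b(\Gamma^{1/2}x)$ and $\mathsf T(x)=x+\gamma\Gamma^{1/2}g(x)$. Then $g$ is $2L$-Lipschitz and $\mathsf T-\mathrm{id}$ is $2L\gamma$-Lipschitz. Define a Markov process by $P_0=\Gamma^{-1/2}V_0$ and

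$$
P_s=\mathsf T(P_{k\gamma})+\sqrt2(B_s-B_{k\gamma}),\qquad k\gamma<s\le(k+1)\gamma .
$$

It agrees with $\Gamma^{-1/2}V$ at grid times. For $k\gamma<s<(k+1)\gamma$, put $\tilde{\mathsf e}_s=g(P_s)-g(\mathsf T(P_{k\gamma}))$. Then $|\mathsf e_s-\tilde{\mathsf e}_s|\le4L\gamma|b(V_{k\gamma})|$, so replacing $\mathsf e$ by $\tilde{\mathsf e}$ costs at most $\gamma m_0$. After conditioning on $P_0$, it remains to prove, for a deterministic starting point, that

$$
\Big\|\int_0^t\tilde{\mathsf e}_s\,\mathrm ds\Big\|\le C\gamma L\sqrt{dT}.\tag{8}
$$

*Step 2: Fisher information.* Let $p_s$ be the density of $P_s$, and let $\mathcal I_s=\int|\nabla p_s|^2/p_s$. On $(0,\gamma]$ we have $\mathcal I_s=d/(2s)$.

The total variance grows at rate $2d$ between grid times, and $\mathsf T$ multiplies it by at most $(1+2L\gamma)^2$. Hence $\operatorname{tr}\operatorname{Cov}(P_s)\le2ds\,e^{4Ls}$. The Cramér–Rao inequality $\mathcal I_s\ge d^2/\operatorname{tr}\operatorname{Cov}(P_s)$ shows that

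$$
\iota_s:=\mathcal I_s-\frac d{2s}+2Ld\ge0 .
$$

Between grid times, the differential entropy grows at rate $\mathcal I_s$, by de Bruijn's identity. Each application of the bi-Lipschitz map $\mathsf T$ lowers it by at most $-d\log(1-2L\gamma)\le4L\gamma d$. Gaussians maximise entropy at a given total variance, so

$$
\int_\gamma^T\mathcal I_s\,\mathrm ds\le\frac d2\log\frac T\gamma+2LdT+4LdT .
$$

It follows that $\int_0^T\iota_s\,\mathrm ds\le8LdT\le d$. Therefore

$$
\int_0^T\sqrt{\mathcal I_s}\,\mathrm ds\le\int_0^T\Big(\sqrt{\frac d{2s}}+\sqrt{\iota_s}\Big)\mathrm ds\le3\sqrt{dT}.\tag{9}
$$

*Step 3: cancellation.* Mollify $g$ in the definition of $\tilde{\mathsf e}$, leaving $\mathsf T$ and $P$ unchanged. The mollifications are $2L$-Lipschitz and converge uniformly. We may thus assume that all derivatives of $g$ are bounded.

Let $a(s)\in[0,\gamma]$ be the time from $s$ to the next grid point. Itô's formula and the stochastic Fubini theorem give

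$$
\int_0^t\tilde{\mathsf e}_s\,\mathrm ds=\sqrt2\int_0^ta(s)\nabla g(P_s)\,\mathrm dB_s+Q_0,\qquad Q_s:=\int_s^ta(\tau)\Delta g(P_\tau)\,\mathrm d\tau .
$$

The stochastic integral has norm at most $2\gamma L\sqrt{2dT}$.

To bound $Q_0$, put $q=\sup_{s\le t}\|Q_s\|<\infty$ and $\varphi_s(x)=\mathbb E[Q_s|P_s=x]$. This function is bounded and Lipschitz in $x$. Between grid times it solves $\partial_s\varphi+\Delta\varphi+a\Delta g=0$. At grid times $\varphi_{k\gamma}=\varphi_{k\gamma+}\circ\mathsf T$, so $\varphi_s(P_s)$ has no jumps. By Itô's formula,

$$
Q_s=\varphi_s(P_s)+\sqrt2\int_s^t\nabla\varphi_\tau(P_\tau)\,\mathrm dB_\tau .
$$

Consequently $\|\varphi_s(P_s)\|\le q$ and $2\int_0^t\|\nabla\varphi_\tau(P_\tau)\|^2\mathrm d\tau\le q^2$. Conditioning on $P_\tau$ and then integrating by parts in space gives

$$
\begin{aligned}
\|Q_s\|^2&=2\int_s^ta(\tau)\,\mathbb E\langle\Delta g,\varphi_\tau\rangle(P_\tau)\,\mathrm d\tau\\
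&=-2\int_s^ta(\tau)\,\mathbb E\big[\langle\nabla g,\nabla\varphi_\tau\rangle+\langle(\nabla g)\nabla\log p_\tau,\varphi_\tau\rangle\big](P_\tau)\,\mathrm d\tau .
\end{aligned}
$$

The Jacobian $\nabla g$ has Frobenius norm at most $2L\sqrt d$ and operator norm at most $2L$. Use the former bound in the first term, and the latter with (9) in the second. This yields

$$
q^2\le4\gamma L\big(\sqrt{dT/2}+3\sqrt{dT}\big)q,
$$

which proves (8). ∎

### A.4 The parameter marginal and the proof of Proposition 1

Superscripts denote marginals. Write $\pi^\vartheta=e^{-F}$, so that $F(\vartheta)=-n\ell_M(\vartheta/\sqrt n)+\text{const}$, and let $\vartheta_\star=\sqrt n\,\theta_\star$.

**Lemma 3.** *Assume B1. Then $F-L|\cdot|^2/2$ is concave, and the following statements hold.*

*(a) Under B3, $W_2(\pi^\vartheta,\delta_{\vartheta_\star})\le C_\star$.*

*(b) If all posteriors satisfy $\mathrm{LSI}(\rho_1)$, then $\nabla F$ is $(L+L^2/\rho_1)$-Lipschitz and $I(\nu^\vartheta|\pi^\vartheta)\le(1+L^2/\rho_1^2)\,I(\nu|\pi)$ for every $\nu$.*

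*Proof.* The function $L|\vartheta|^2/2-\Phi$ is convex in $\vartheta$. By Hölder's inequality, so is $L|\vartheta|^2/2-F$.

(a) If $F$ is $\mu$-strongly convex, integration by parts gives

$$
\mu\,\mathbb E_\pi|\vartheta-\vartheta_\star|^2\le\mathbb E_\pi\langle\nabla F,\vartheta-\vartheta_\star\rangle=d_\theta.
$$

In general, let $\nu=\mathcal N(\vartheta_\star,\mathrm{Id}/L)$. By Jensen's inequality, $\mathbb E_\nu F\le F(\vartheta_\star)+d_\theta/2$. The minimum $F(\vartheta_\star)$ is at most the differential entropy of $\pi^\vartheta$, which by (F1) is at most that of $\mathcal N(0,\mathrm{Id}/\mu)$. Thus $\mathrm{KL}(\nu|\pi^\vartheta)\le\frac{d_\theta}2\log(eL/\mu)$. Now use (F1) and $W_2(\nu,\delta_{\vartheta_\star})=\sqrt{d_\theta/L}$.

(b) We follow the two-scale argument of Grunewald et al. (2009). The conditional law $\pi(\cdot|\vartheta)$ is a product of posteriors and so satisfies $\mathrm{LSI}(\rho_1)$. By (F1), $W_2(\pi(\cdot|\vartheta),\pi(\cdot|\vartheta'))\le L|\vartheta-\vartheta'|/\rho_1$. The Lipschitz bound follows from $\nabla F=\mathbb E_\pi[\nabla_\vartheta\Phi|\vartheta]$.

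With $f=\log(\mathrm d\nu/\mathrm d\pi)$, we have

$$
\nabla\log\frac{\mathrm d\nu^\vartheta}{\mathrm d\pi^\vartheta}=\mathbb E_\nu[\nabla_\vartheta f|\vartheta]+\big(\mathbb E_\pi[\nabla_\vartheta\Phi|\vartheta]-\mathbb E_\nu[\nabla_\vartheta\Phi|\vartheta]\big).
$$

By (F1), the difference in parentheses has norm at most $(L/\rho_1)\,\mathbb E_\nu[|\nabla_xf|^2|\vartheta]^{1/2}$. Cauchy–Schwarz completes the proof. ∎

*Proof of Proposition 1.* (a) The function $\Phi$ is $\mu$-strongly convex, so B3 follows from (F1). Strong concavity of $\ell_M$ follows from Prékopa's theorem. It remains to check the smoothness of $\psi$.

Up to a constant, $\phi_y-\phi_{y=0}=-\langle y,g_\beta(x)\rangle/\sigma^2$. This function has a $2L$-Lipschitz gradient for every $y$, which forces the decoder to be affine. Fix $\beta$. Then $\psi$ equals $\phi_{y=0}$ minus a quadratic in $x$ with Hessian $Q\succeq0$. If $Q$ had an eigenvalue above $L$, then $\psi$ would be concave along every line in the corresponding direction, and $e^{-\psi}$ could not be integrable. So $0\preceq Q\preceq L\,\mathrm{Id}$, and $-L\,\mathrm{Id}\preceq\nabla^2\psi\preceq L\,\mathrm{Id}$ almost everywhere.

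(b) The chain rule for relative entropy and (F1) give

$$
\mathrm{KL}(\nu|\pi)\le \frac{I(\nu^\vartheta|\pi^\vartheta)}{2\mu_0}+\frac{I(\nu|\pi)}{2\rho_1}.
$$

Apply Lemma 3(b). ∎

## B Proofs

### B.1 The main estimate

In this subsection we assume B1, B2 and (7). In particular $r<1$, $rL=\omega\rho$ and $\gamma L\le c$.

*Step 1: an auxiliary diffusion.* Couple $Y_0\sim\Pi$ optimally with $V_0$, independently of $B$, and let

$$
\mathrm dY_t=\Gamma\big(b(Y_t)+u_t\big)\mathrm dt+\sqrt{2\Gamma}\,\mathrm dB_t,\qquad u_t=4L(V_t-Y_t).
$$

The coefficients are Lipschitz, so the solution exists and has locally bounded second moments. Write $V-Y=G+R$, where

$$
R_t=-\int_0^t\Gamma e^{-4L\Gamma(t-s)}\mathsf e_s\,\mathrm ds .
$$

Then $\dot G=\Gamma(b(V)-b(Y)-4LG)$. Since $|b(V)-b(Y)|\le2L(|G|+|R|)$,

$$
\frac{\mathrm d}{\mathrm dt}\mathbb E\langle G,\Gamma^{-1}G\rangle\le-2L\|G\|^2+2L\|R\|^2,\qquad\|u\|^2\le32L^2(\|G\|^2+\|R\|^2).\tag{10}
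$$

*Step 2: two entropy inequalities.* Let $\nu_t=\mathcal L(Y_t)$, and define

$$
H=\mathrm{KL}(\nu_t|\Pi),\qquad H^z=\mathrm{KL}(\nu_t^z|\pi),\qquad\hat H=H-H^z,\qquad I_t=I(\nu_t^z|\pi).
$$

Put $f=\log(\mathrm d\nu_t/\mathrm d\Pi)$ and $\hat I=\|\nabla_{\hat x}f(Y_t)\|^2$. By B2 and tensorisation, $\hat I\ge2\rho\hat H$. For $s\in(0,1)$, (6) and (F3) give

$$
\begin{aligned}
H'&=r\,\mathbb E\langle\nabla_zf,\,2S+u^z-\nabla_zf\rangle+\mathbb E\langle\nabla_{\hat x}f,\,u^{\hat x}-\nabla_{\hat x}f\rangle\\
&\le r\|S+u^z/2\|^2-(1-s)\hat I+\frac{\|u\|^2}{4s},
\end{aligned}
$$

where all functions are evaluated at $Y_t$. Because $\bar\omega<1$, we can fix $s=s(\bar\omega)$ with

$$
1-s-\bar\omega\,\frac{1+s}{1-s}\ge\frac{1-\bar\omega}2.
$$

Using $\|S+u^z/2\|^2\le(1+s)\|S\|^2+C\|u\|^2$ and the second bound of Lemma 1, we obtain

$$
H'\le-(1-\bar\omega)\rho\hat H+CrLd_\alpha+C\|u\|^2.\tag{11}
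$$

The component $Y^z$ has drift $r(-\nabla\Phi+S+u^z)$. Apply (F3) to it, condition on $Y_t^z$, and use the first bound of Lemma 1. This gives

$$
(H^z)'\le r\Big[-I_t+\sqrt{I_t}\,\big((2L\hat H)^{1/2}+\|u\|\big)\Big]\le r\Big[-\tfrac12I_t+2L\hat H+\|u\|^2\Big].\tag{12}
$$

For a sufficiently large $C_G=C_G(\bar\omega)\ge1$, define

$$
\mathcal E=H^z+\frac{4\omega}{1-\bar\omega}H+\frac{C_GL^2r}{\rho}\,\mathbb E\langle G,\Gamma^{-1}G\rangle,\qquad\mathcal D=\tfrac12I_t+2L\hat H+\frac{L^3}\rho\|G\|^2 .
$$

Combining (10)–(12), and recalling that $\omega=rL/\rho$, yields

$$
\mathcal E'\le r\Big[-\mathcal D+C\omega Ld_\alpha+\frac{CL^3}\rho\|R\|^2\Big].\tag{13}
$$

Both entropies vanish at time zero, and $r\Gamma^{-1}\preceq\mathrm{Id}$. Hence $\mathcal E_0\le CL^2n\mathsf w_0^2/\rho$.

If B3 holds, then $\mathcal E\le C\mathcal D/\mu$. In that case choose $\lambda=c_1r\mu$, with $c_1=c_1(\bar\omega)\le1$ small enough that $\lambda\mathcal E\le r\mathcal D/2$. When B3 is not assumed, take $\lambda=0$. In both cases $\lambda\le rL$. For a function $a$ of time, write $[a]_t=\int_0^te^{\lambda s}a_s\,\mathrm ds$.

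*Step 3: the discretisation term.* Consider the block $R^{(q)}$ of $R$ on which $\Gamma$ equals $q\in\{r,1\}$. On $[jT,(j+1)T]\cap[0,t]$, the weight $s\mapsto qe^{-4Lq(t-s)}$ is increasing and is at most $2qe^{-4Lq(t-jT)}$. Integrate by parts on each such interval and apply Lemma 2. Since $\sum_{jT\le t}qe^{-4Lq(t-jT)}\le5$, Cauchy–Schwarz gives

$$
\|R_t^{(q)}\|^2\le C\gamma^2\sum_{jT\le t}qe^{-4Lq(t-jT)}m_{jT}^2 .
$$

Moreover,

$$
\int_{jT}^tqe^{-4Lq(s-jT)}e^{\lambda s}\,\mathrm ds\le6e^{\lambda jT}\min(t-jT,T).
$$

By Lemma 2, $m_s$ is comparable to $m_{jT}$ on $[jT,(j+1)T]$. The last two displays therefore imply

$$
\big[\|R\|^2\big]_t\le C\gamma^2[m^2]_t,\qquad\|R_t^z\|^2\le C\gamma^2rL\,e^{-\lambda t}[m^2]_{t+T}.\tag{14}
$$

By (F2) and the third bound of Lemma 1, $\|b(Y_t)\|^2\le C(I_t+L\hat H+Ld)$. Hence $m^2\le C(\mathcal D+Ld+L^2\|R\|^2)$. Integrate this inequality and use (14). As $\gamma L\le c$, the term in $R$ can be absorbed, which leaves

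$$
[m^2]_t\le C[\mathcal D+Ld]_t.\tag{15}
$$

Finally, multiply (13) by $e^{\lambda t}$, integrate, and use (14)–(15). The coefficient $C\gamma^2L^3/\rho$ of $r[\mathcal D]_t$ on the right is at most $1/4$ when the constant in (7) is small enough. We conclude that

$$
e^{\lambda t}\mathcal E_t+\frac r4[\mathcal D]_t\le\mathcal E_0+Cr\,\Xi\,[1]_t,\qquad\Xi:=\omega Ld_\alpha+\frac{\gamma^2L^4d}\rho.\tag{16}
$$

### B.2 Proof of Theorem 1

Put $\mathcal B_t=e^{-\lambda t}\mathcal E_0+\Xi/\mu$. By (16), $\mathcal E_t\le C\mathcal B_t$. The definition of $\mathcal E$ and (F1) give

$$
W_2^2(\nu_t^z,\pi)\le2\mathcal E_t/\mu,\qquad \|G_t^z\|^2\le\rho\,\mathcal E_t/L^2\le\mathcal E_t/\mu.
$$

From (14)–(16),

$$
\|R_t^z\|^2\le C\gamma^2L\,(\mathcal B_t+Ld/\mu)\le C\mathcal B_t/\mu,
$$

where we used $\gamma^2L\le1/\mu$ and $\gamma^2L^3d\le\Xi$. Since $V^z=Y^z+G^z+R^z$, it follows that $W_2^2(\mathcal L(V_t^z),\pi)\le C\mathcal B_t/\mu$.

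Take $t=k\gamma$, so that $\lambda t=c_1\mu hk$. Projecting onto $\vartheta$ and using Lemma 3(a), we find

$$
\sqrt n\,\|\theta_k-\theta_\star\|\le C\sqrt{\mathcal B_{k\gamma}/\mu}+C_\star .
$$

Substituting the bound on $\mathcal E_0$, the value of $\Xi$ and $d/n=2d_x+d_\theta/n$ proves the theorem. ∎

### B.3 Proof of Theorem 2

Take $\lambda=0$, and let $F$ be as in Lemma 3. Its gradient is $(2L^2/\rho)$-Lipschitz. By (F2) and Lemma 3(b),

$$
\|\nabla F(Y_t^\vartheta)\|^2\le2(L/\rho)^2I_t+2Ld_\theta.
$$

For $t\in[k\gamma,(k+1)\gamma]$, (5) and Lemma 2 give

$$
\|\sqrt n\,\theta_k-Y_t^\vartheta\|\le2hm_t+\sqrt{2hd_\theta}+\|G_t\|+\|R_t\|.
$$

Since $\nabla F(\sqrt n\,\theta)=-\sqrt n\,\nabla\ell_M(\theta)$, we obtain

$$
n\,\mathbb E|\nabla\ell_M(\theta_k)|^2\le\frac{CL^2}{\rho^2}\big(\mathcal D_t+Ld_\theta+L^2\gamma^2m_t^2+L^2\|R_t\|^2\big).
$$

Average over $t\in[0,K\gamma]$. By (14)–(16), the average of the expression in parentheses is at most $C(\mathcal E_0/(hK)+\Xi+Ld_\theta)$. Dividing by $n$ completes the proof. ∎

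### B.4 Proof of Theorem 3

We flatten a Gaussian prior on a short interval. This barely changes its log-Sobolev constant, but it removes most of the restoring force exerted by a posterior concentrated on that interval.

*The model.* Choose $\eta\in(0,1)$ and $w>0$ with $w(1-\eta)>1$ and $w(1+\eta)<\bar\omega$. Fix a smooth even function $\chi_1$ such that $\chi_1'$ has compact support, $-\eta\le\chi_1''\le1-\eta$, and $\chi_1''=1-\eta$ on $[-1,1]$. In this proof, $C$ depends only on $\eta,w,\chi_1$. For small $\delta>0$ and large $\kappa$, set

$$
\chi(u)=\delta^2\chi_1(u/\delta),\qquad A(u)=\tfrac12u^2-\chi(u),\qquad U_\alpha(x)=A(x-\kappa\alpha).
$$

Take $\theta=\alpha$, the decoder $\mathcal N(y;x,\sigma^2)$ with $\sigma=\delta^2$, and the observation $y_1=0$.

Since $\eta\le A''\le1+\eta$, every $\phi_y$ is strongly convex, so B3 holds. By symmetry, $\theta_\star=0$. Assumptions B1 and B2 hold with

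$$
L=(1+\eta)(1+\kappa^2)+\sigma^{-2},\qquad\rho=e^{-\delta^2\operatorname{osc}\chi_1}.
$$

Let $r=w/\kappa^2$. Choosing first $\delta$ small and then $\kappa$ large ensures that $rL/\rho\le\bar\omega$.

*The limit.* Start from $\kappa\alpha_0=\delta$, $X_0^i=0$ and independent $\hat X_0^i\sim\mathcal N(0,1)$. All coefficients are Lipschitz. On bounded time intervals, synchronous coupling and Grönwall's inequality (Sznitman, 1991) give $\|\kappa\alpha_{\lfloor t/\gamma\rfloor}-a_t\|=\mathcal O(\sqrt\gamma+N^{-1/2})$, where $a$ is deterministic and

$$
\begin{aligned}
\dot a&=w\big(\mathbb EA'(X-a)-\mathbb EA'(\hat X-a)\big),\\
\mathrm dX&=-r\big(A'(X-a)+X/\sigma^2\big)\mathrm dt+\sqrt{2r}\,\mathrm dB,\\
\mathrm d\hat X&=-A'(\hat X-a)\,\mathrm dt+\sqrt2\,\mathrm d\hat B .
\end{aligned}
$$

It suffices to show that $a_t$ does not tend to zero. With $\hat m=\mathbb E\hat X$, the vector $\xi=(a,\hat m)$ satisfies

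$$
\dot a=w\big(\chi'(a)-\hat m+e_1+e_2\big),\qquad\dot{\hat m}=a-\hat m+e_2,\tag{17}
$$

where $e_1=\mathbb EA'(X-a)-A'(-a)$ and $e_2=\mathbb E\chi'(\hat X-a)$.

*The remainders.* The function $\chi'$ is bounded by $C\delta$ and supported in $[-C\delta,C\delta]$. By variation of constants, $\hat X_t-a_t$ lies within $C\delta$ of a Gaussian variable of variance one. It therefore falls in the support of $\chi'$ with probability at most $C\delta$. Thus $|e_2|\le C\delta^2$.

Monotonicity of $A'$ gives $\frac{\mathrm d}{\mathrm dt}\|X\|^2\le2r(1+2|a|\|X\|-\|X\|^2/\sigma^2)$. Consequently, for every $r>0$,

$$
|e_1(t)|\le2\|X_t\|\le2\sigma+4\sigma^2\sup_{s\le t}|a_s|.
$$

The eigenvalues of $\begin{pmatrix}0&-w\\1&-1\end{pmatrix}$ have negative real parts. Treating $\chi'(a),e_1,e_2$ as forcing terms in (17), we get $\sup_{s\le t}|\xi_s|\le C\delta+C\delta^4\sup_{s\le t}|\xi_s|$. For small $\delta$, it follows that $|\xi|\le C\delta$ and $|e_1|+|e_2|\le C\delta^2$ at all times. These bounds do not depend on $\kappa$.

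*Repulsion.* While $|a|\le\delta$, equation (17) reads

$$
\dot\xi=\mathsf A\xi+\mathcal O(\delta^2),\qquad\mathsf A=\begin{pmatrix}w(1-\eta)&-w\\1&-1\end{pmatrix}.
$$

Here $\operatorname{tr}\mathsf A>0$ and $\det\mathsf A=w\eta>0$, so both eigenvalues have positive real parts. There is thus a matrix $\mathsf P\succ0$ with $\mathsf A^\top\mathsf P+\mathsf P\mathsf A=\mathrm{Id}$.

The ellipse $\{\xi^\top\mathsf P\xi\le\lambda_{\min}(\mathsf P)\delta^2/4\}$ lies in $\{|\xi|\le\delta/2\}$ and excludes $\xi_0=(\delta,0)$. On its boundary $|\xi|\ge\delta/C$. For small $\delta$ we therefore have, on that boundary,

$$
\frac{\mathrm d}{\mathrm dt}\,\xi^\top\mathsf P\xi\ge|\xi|^2-C\delta^2|\xi|>0 .
$$

The trajectory never enters the ellipse, so $|\xi_t|\ge\delta/C$ for all $t$. If $a_t$ tended to zero, the second equation in (17) would give $\limsup_t|\xi_t|\le C\delta^2$. For small $\delta$ this is a contradiction. ∎

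### B.5 Proof of Theorem 4

*The model.* Let $p=d_x-1$, $\eta=1/20$, $\theta=\alpha$ and

$$
U_\alpha(x)=\tfrac12(x_0-\alpha)^2+\sum_{l=1}^p\Big[\tfrac12x_l^2+\eta\sin\Big(x_l+\frac\alpha{\sqrt p}\Big)-\eta\sin x_l\Big].
$$

Use the decoder $\mathcal N(y;x,\mathrm{Id})$. Let every observation equal $y=(\bar y,0,\dots,0)$, where $\bar y=2\eta\sqrt p\,(e^{-1/4}-e^{-1/2})$.

The quadratic part of $\phi_y$ has Hessian eigenvalues in $[0.38,2.62]$. The sine terms have Hessian of operator norm at most $3\eta$, and $|(\log Z)''|\le\eta+\eta^2$. Also $\nabla_x^2U_\alpha\succeq(1-2\eta)\mathrm{Id}$. These bounds give the stated values of $L,\rho,\mu$, and $\omega\le1$ becomes $h\le0.3\gamma$.

At $\alpha=0$, the prior is $\mathcal N(0,\mathrm{Id})$, the posterior is $\mathcal N(y/2,\mathrm{Id}/2)$, and

$$
\partial_\alpha U_0(x)=-x_0+\frac{\eta}{\sqrt p}\sum_{l=1}^p\cos x_l.
$$

Our choice of $\bar y$ makes the prior and posterior means of this function equal. Hence $\theta_\star=0$. Let $E=\limsup_k\|\alpha_k\|$, which we may assume is finite.

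*The step-size term.* Run copies of (3)–(4) with the parameter fixed at $0$, using the same noises and starting points. The particle maps contract by the factors $1-0.9h$ and $1-0.9\gamma$, and their drifts are $3$-Lipschitz in $\alpha$. The limit superior of the $L^2$ distance between each particle and its copy is therefore at most $4E$.

The copies are linear autoregressions. They converge to Gaussian laws with the correct means, and with coordinate variances $1/(2-2h)$ for the posterior and $2/(2-\gamma)$ for the prior. Since $\partial_\alpha U$ is Lipschitz with a universal constant,

$$
\limsup_k\big|h^{-1}\mathbb E[\alpha_{k+1}-\alpha_k]+\Delta\big|\le CE,
$$

where

$$
\Delta=\eta\sqrt p\,\Big[\big(e^{-1/2}-e^{-1/(2-\gamma)}\big)-\big(e^{-1/4}-e^{-1/(4-4h)}\big)\Big]\ge\eta\sqrt p\,\gamma\Big(\frac{e^{-0.6}}4-\frac1{12}\Big)\ge\frac{\eta\sqrt p\,\gamma}{20}.
$$

The sequence $\mathbb E\alpha_k$ is bounded, so the Cesàro means of its increments tend to zero. Thus $CE\ge\Delta$, and $E\ge c\gamma\sqrt{d_x}$.

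*The particle term.* Let $D_q=\partial\alpha_q/\partial\alpha_{j+1}$ for $q\ge j+1$, with the particles at time $j+1$ and all later noises held fixed. The same contraction bounds the derivative of every particle at time $q$ by $4\max_{j<q'\le q}|D_{q'}|$. Hence

$$
D_{j+1}=1,\qquad |D_{q+1}-D_q|\le Ch\max_{j<q'\le q}|D_{q'}|.
$$

For a small universal $\tau>0$, this implies $D_q\ge1/2$ whenever $(q-j-1)h\le\tau$. Put $K=\lceil\tau/h\rceil$. Gaussian integration by parts gives $\mathbb E[\alpha_{k+K}W_j]\ge\frac12\sqrt{2h/n}$ for $k\le j<k+K$. By Bessel's inequality,

$$
\mathbb E\,\alpha_{k+K}^2\ge\frac{Kh}{2n}\ge\frac\tau{2n}.
$$

Thus $E\ge c/\sqrt{MN}$. Averaging the two lower bounds proves the theorem. ∎
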